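# One-shot learning with finitely many bits per feature

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent factor model of Dicker and Foster, two labeled examples suffice for weakly consistent prediction when each comes with a very high-dimensional real context vector. We ask what happens when the $d$ coordinates of the context are recorded with finite precision. One-shot learning then fails: for any finite set of quantization thresholds and any number $n$ of examples, no rule is weakly consistent as $d\to\infty$. The error that remains, however, is doubly exponentially small. We prove upper and lower bounds of the form $\exp(-e^{\Theta(n)})$, and the upper bound is attained from the signs of the features alone. It follows that order $\log\log d$ examples are necessary and sufficient for prediction error $d^{-1/2+o(1)}$.

## 1 Introduction

One-shot learning is the use of rich context to compensate for a shortage of examples. Dicker and Foster [1] gave it a simple mathematical form. A single latent factor drives both an outcome and $d$ features, the number $n$ of examples is fixed, and $d\to\infty$. They showed that an expanded version of principal component regression (PCR) is weakly consistent for every $n\ge2$, whatever the direction of the loading vector. Related corrections and risk bounds appear in [2–5]. All of this work uses real-valued features.

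Context often consists of bits, ratings or pixel levels, so it is natural to ask whether many coarse features can replace many exact ones. In this article we keep the model of [1] and quantize each feature. We show that there is then a positive error floor for every $n$, and that the floor decreases doubly exponentially in $n$.

The closest earlier work concerns binary panel data, with features in the role of individuals and examples in the role of time periods. Chamberlain [6] showed that identification can fail in two-period binary panels. Our lower bound builds on his observation that linearly independent outcome probabilities allow a change of parameter to be absorbed by a mixing distribution. Identified sets for average effects are known to shrink exponentially in the number of periods [7, 8]. Approximate methods for models without point identification are developed in [9, 10], and computed identified sets are often very narrow [11, 12].

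These papers treat different targets, and the rates we know of from them are at best singly exponential. A particular difficulty here is that all $d$ features share one random design. There is no population of designs from which to select favorable ones, and Gaussian noise supplies no sufficient statistic. The upper bound therefore requires a stability estimate for a single typical design, which is our main technical contribution.

## 2 Statistical setting

Index the new example by $i=0$ and the training examples by $i=1,\dots,n$. As in [1],
$$y_i=h_i\theta+\xi_i,\qquad \mathbf x_i=h_i\gamma\sqrt d\,\mathbf u+\boldsymbol\epsilon_i\in\mathbb R^d,\tag{1}$$
where $h_i\sim N(0,\eta^2)$, $\xi_i\sim N(0,\sigma^2)$ and $\boldsymbol\epsilon_i\sim N(0,\tau^2I)$ are independent, and $\mathbf u$ is a non-random unit vector.

Fix thresholds $\kappa_1<\dots<\kappa_Q$, one of which is $0$. The learner sees $y_1,\dots,y_n$ and, for all $0\le i\le n$ and $1\le j\le d$, the number of thresholds below $x_{ij}$. When $Q=1$, only signs are seen. A prediction rule $\hat y$ is any function of these data, possibly randomized.

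Put $t_i=\theta h_i$ and $\lambda_j=\gamma\sqrt d\,u_j/(\theta\tau)$, so that $x_{ij}/\tau$ equals $\lambda_jt_i$ plus standard normal noise. Let $G$ be the empirical distribution of $\lambda_1,\dots,\lambda_d$. For fixed $B\ge2$, let $\mathcal V$ be the set of parameters $V=(\theta,\eta,\tau,\gamma,\mathbf u)$ with
$$\theta,\eta,\tau,\gamma\in[1/B,B],\qquad G\{\lambda:\ 1/B\le|\lambda|\le B\}\ge1/B.\tag{2}$$
The second condition excludes trivial failures such as $\mathbf u=(1,0,\dots,0)$, where only one quantized coordinate is informative.

Fix $\alpha\in(0,1)$. We study the minimax error
$$r(n,d,\sigma)=\inf\Big\{r:\ \text{some }\hat y\text{ satisfies }\sup_{V\in\mathcal V}P_V(|\hat y-y_0|>r)\le\alpha\Big\}.$$
For unquantized features, Theorem 1 of [1] implies that the corresponding quantity tends to zero as $d\to\infty$ and $\sigma\to0$, for each $n\ge2$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $B$, $\alpha$ and the thresholds. They may change from line to line.

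## 3 Moment matching

Let $f=2\Phi-1$, where $\Phi$ is the standard normal distribution function. For $S\subseteq\{0,\dots,n\}$, define
$$\hat m_S=\frac1d\sum_{j=1}^d\prod_{i\in S}\operatorname{sign}(x_{ij}),\qquad m_S(t_0,\dots,t_n;G)=\int\prod_{i\in S}f(\lambda t_i)\,dG(\lambda).$$
Given the $t_i$, the mean of $\hat m_S$ is $m_S$. Choose $T$ so that $P_V(|t_0|>T)\le\alpha/5$ on $\mathcal V$. Let $(\hat y_{mm},\hat G)$ minimize
$$\max_S\big|\hat m_S-m_S(t,y_1,\dots,y_n;G')\big|\tag{3}$$
to within $1/d$, over $|t|\le T$ and probability measures $G'$ on $\mathbb R$. Searching a countable dense family makes the choice measurable. This is a minimum distance method of the kind used in [7, 11]. It uses only the signs of the features.

## 4 Failure of weak consistency for fixed $n$

### 4.1 Heuristic analysis for $n=2$

Take $Q=1$, $\sigma=0$ and $d=\infty$. If $G$ were known to be $N(0,\varsigma^2)$ for some $\varsigma$, the arcsine law would give
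$$m_{\{i,j\}}=\frac2\pi\arcsin(g_ig_j),\qquad g_i=\frac{\varsigma t_i}{\sqrt{1+\varsigma^2t_i^2}}.$$
Then $m_{\{1,2\}}$ would determine $\varsigma$, and $m_{\{0,1\}}$ would determine $t_0$.

With real-valued features, no assumption on the shape of $G$ is needed, because the limiting Gram matrix involves only its second moment. With signs, the whole of $G$ matters. The data provide seven linear constraints on an infinite-dimensional unknown. If these constraints are independent, a small change in $t_0$ can be offset by a change in $G$.

### 4.2 A lower bound for every quantizer

This obstruction persists with more examples and with finer quantization.

**Theorem 1.** *For all $n\ge1$, $d\ge1$ and $\sigma\ge0$,*
$$r(n,d,\sigma)\ge\exp(-e^{Cn}).$$
*The bound holds even if it is known that $\theta=\eta=\tau=1$ and that every $\lambda_j$ lies in $[1,2]$.*

The proof is in Appendix A. Thus no rule is uniformly weakly consistent for any fixed $n$, even when all features are informative and of comparable strength.

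## 5 Error bounds and the size of the floor

Our main result shows that Theorem 1 has the right form.

**Theorem 2.** *For all $n\ge1$, $d\ge1$, $\sigma\ge0$ and $V\in\mathcal V$, with probability at least $1-\alpha$,*
$$|\hat y_{mm}-y_0|\le C\Big\{n^{Cn}\big(\sigma+d^{-1/2}\big)+\exp(-e^{cn})\Big\}.$$

Theorem 2 is proved in Appendix B. It rests on the following proposition, proved in Appendix C. The moments of the training examples almost determine a certain moment involving a new example, wherever in $[-T,T]$ that example lies.

**Proposition 1.** *Let $n\ge C$. With probability at least $1-Ce^{-cn}$ over $t_1,\dots,t_n$, there are an even $k\in[cn,n]$ and distinct training indices $i_1,j_1,\dots,i_{k-1},j_{k-1}$ with the following properties.*

(a) *For each $l$, we have $1\le t_{j_l}^2$ and $t_{j_l}^2+c/n\le t_{i_l}^2\le3$.*

(b) *Let $W(\lambda)=\prod_{l<k}\{f(\lambda|t_{i_l}|)-f(\lambda|t_{j_l}|)\}$. Suppose that the moments $m_S$ of two probability measures $G,G'$ on $\mathbb R$ differ by at most $\varepsilon$ for all $S\subseteq\{1,\dots,n\}$. Then*
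$$\sup_{|t|\le T}\Big|\int W(\lambda)f(\lambda t)\,d(G-G')(\lambda)\Big|\le C^n\big(\varepsilon+2^{-2^k}\big).$$

The source of the double exponential is the identity
$$\frac{\partial}{\partial a}f(\lambda\sqrt a)=\frac{\lambda}{\sqrt{2\pi a}}\,e^{-\lambda^2a/2}.\tag{4}$$
By (4), integrating a product of $k$ differences against $G-G'$ gives a weighted average of one fixed Laplace transform. There are exponentially many such averages. If they were point evaluations, their vanishing would force this analytic function to be doubly exponentially small. In fact the averaging windows overlap heavily and have different shapes, so counting zeros is not enough. Lemma C1 shows that the averages nevertheless control polynomials of exponentially large degree.

**Corollary 1.** (a) *For fixed $n$, as $d\to\infty$ and $\sigma\to0$,*
$$\exp(-e^{Cn})\le\liminf r(n,d,\sigma)\le\limsup r(n,d,\sigma)\le C\exp(-e^{cn}).$$
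(b) *Let $d\to\infty$ with $\sigma\le d^{-1/2}$. If $n\ge C\log\log d$, then $r(n,d,\sigma)\le d^{-1/2+o(1)}$. If $n\le c\log\log d$, then $r(n,d,\sigma)\ge\exp(-\sqrt{\log d})$.*

Both parts follow by substitution in Theorems 1 and 2. For the upper bound in (b), use only $\lceil C\log\log d\rceil$ of the examples, so that $n^{Cn}=d^{o(1)}$.

## 6 An oracle benchmark

Suppose that an oracle reveals $V$ and all the unquantized features. The conditional law of $y_0$ is then normal with variance
$$\sigma^2+\frac{\theta^2\eta^2\tau^2}{\tau^2+\eta^2\gamma^2d}.$$
Among intervals of a given length, the one centered at the mean has the largest probability. This gives the following bound.

**Proposition 2.** *For all $n,d,\sigma$, we have $r(n,d,\sigma)\ge c(\sigma+d^{-1/2})$, even with the oracle's information.*

In the regime of Corollary 1(b), signs and order $\log\log d$ examples therefore bring the error within a factor $d^{o(1)}$ of the oracle's.

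## 7 Discussion

Consistency with $n=2$ in model (1) does not survive finite quantization. The loss is repaired very quickly by additional examples, and the floor has the form $\exp(-e^{\Theta(n)})$ for signs and for every fixed refinement of them.

Several questions remain. Our constants in the inner exponent do not match, and the proofs give no useful numerical values for small $n$. We have bounded the error in probability. Mean squared error also depends on rare designs and may behave differently. It would also be interesting to allow each feature its own unknown threshold, or to treat several factors.

# Supplementary material

## Appendix A: Proof of Theorem 1

Set $\theta=\eta=\tau=1$, $N=n+1$, $\mathbf t=(t_0,\dots,t_n)$ and $\bar\Phi=1-\Phi$. For $\iota\in\{0,\dots,Q\}^N$, put
$$\varphi_\iota(\lambda;\mathbf t)=\prod_{i:\,\iota_i\ne0}\bar\Phi\big(\lambda|t_i|-\operatorname{sign}(t_i)\kappa_{\iota_i}\big).$$
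For a feature with loading $\lambda$, the $i$th factor is the probability of falling below $\kappa_{\iota_i}$ if $t_i>0$, and above it if $t_i<0$. So, given the signs of the $t_i$, the means of the $\varphi_\iota$ determine the law of a quantized column with a random loading.

Take $\rho=(1-\alpha)/4$, and let $D$ and $\mathcal T$ be as in Lemma A1 below. Draw $\pi$ uniformly from the probability simplex in $\mathbb R^D$. Given $\pi$, draw the $\lambda_j$ independently with $P(\lambda_j=1+l/D)=\pi_l$. This is a prior on $\mathcal V$, independent of $\mathbf t$, since $\gamma^2=d^{-1}\sum_j\lambda_j^2\in[1,4]$.

Let $A(\mathbf t)$ be the matrix with entries $\varphi_\iota(1+l/D;\mathbf t)$. Given $(\mathbf t,\pi)$, the quantized columns are iid, and their law is determined by $A(\mathbf t)\pi$ and the signs of $\mathbf t$.

For $\varepsilon>0$, write $\mathbf t^\varepsilon=(t_0+\varepsilon,t_1,\dots,t_n)$. The laws of $\mathbf t$ and $\mathbf t^\varepsilon$ are within $\varepsilon/2$ in total variation. Hence the event
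$$E=\{\mathbf t^\varepsilon\in\mathcal T,\ t_0\notin[-\varepsilon,0]\}$$
has probability at least $1-\rho-\varepsilon$. On $E$, Lemma A1 shows that $A(\mathbf t^\varepsilon)$ has full row rank and a pseudoinverse of norm at most $\exp(e^{CN})$. Define
$$U=I+A(\mathbf t^\varepsilon)^+\{A(\mathbf t)-A(\mathbf t^\varepsilon)\}.$$
Then $A(\mathbf t^\varepsilon)U=A(\mathbf t)$. The entries of $A$ are 1-Lipschitz in $t_0$ on each half-line, so $\|U-I\|_{1\to1}\le\Lambda\varepsilon$ with $\Lambda=\exp(e^{CN})$.

The row $\iota=0$ consists of ones, so $U$ preserves coordinate sums. Thus $U\pi$ lies in the simplex unless $\min_l\pi_l<\Lambda\varepsilon$, which has probability at most $D^2\Lambda\varepsilon$. For $\Lambda\varepsilon<1$, the Jacobian of $U$ on the hyperplane containing the simplex is at least $(1-\Lambda\varepsilon)^D$.

Suppose that $\sup_VP_V(|\hat y-y_0|>r)\le\alpha$, and let $F(\mathbf t,\pi)=P(|\hat y-y_0|>r\mid\mathbf t,\pi)$. If $E$ holds and $U\pi$ is in the simplex, the data have the same law under $(\mathbf t,\pi)$ and $(\mathbf t^\varepsilon,U\pi)$, while $y_0$ is shifted by $\varepsilon$. Therefore
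$$P(|\hat y-y_0-\varepsilon|>r\mid\mathbf t,\pi)=F(\mathbf t^\varepsilon,U\pi).$$
Changing variables in $\pi$ gives, for $D^2\Lambda\varepsilon\le1/2$,
$$P(|\hat y-y_0-\varepsilon|>r)\le\rho+\varepsilon+D^2\Lambda\varepsilon+\frac{\alpha+\varepsilon}{(1-\Lambda\varepsilon)^D}\le\alpha+\rho+CD^2\Lambda\varepsilon.$$

Let $r=\exp(-e^{C'n})$ with $C'$ large, and apply this with $\varepsilon=3jr$ for $1\le j\le\lceil3/(1-\alpha)\rceil$. Each of the disjoint intervals $[3jr-r,3jr+r]$ then contains $\hat y-y_0$ with probability at least $(1-\alpha)/2$. These probabilities sum to more than one, a contradiction. $\square$

It remains to prove the lemma.

**Lemma A1.** *There are an integer $D\le e^{CN}$ and a set $\mathcal T\subset\mathbb R^N$ of standard Gaussian measure at least $1-\rho$ such that, for $\mathbf t\in\mathcal T$ and all real $a_\iota$ with $\max_\iota|a_\iota|=1$,*
$$\max_{1\le l\le D}\Big|\sum_\iota a_\iota\varphi_\iota(1+l/D;\mathbf t)\Big|\ge\exp(-e^{CN}).$$

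*Proof.* Write
$$S_\iota=\{i:\iota_i\ne0\},\qquad s_\iota=\sum_{i\in S_\iota}t_i^2,\qquad e_\iota=\sum_{i\in S_\iota}t_i\kappa_{\iota_i}.$$
Let $H=e^{C_1N}$ with $C_1$ large. Define $\mathcal T$ by these conditions:

- $1/H\le|t_i|\le H$ for all $i$;
- $|s_\iota-s_{\iota'}|\ge1/H$ whenever $S_\iota\ne S_{\iota'}$;
- $|e_\iota-e_{\iota'}|\ge1/H$ whenever $S_\iota=S_{\iota'}$ and $\iota\ne\iota'$.

By conditioning on all but one coordinate, each condition fails with probability $O(H^{-1/2})$. There are at most $N+(Q+1)^{2N}$ conditions, so $\mathcal T$ has the required measure.

Put $R=H^4$. For $\lambda\in[R,2R]$ and $a_\iota\ne0$, the Mills ratio bounds give $\log|a_\iota\varphi_\iota|=g_\iota(\lambda)+O(N)$, where
$$g_\iota(\lambda)=\log|a_\iota|-\sum_{i\in S_\iota}\log(\lambda|t_i|)-\tfrac12\lambda^2s_\iota+\lambda e_\iota.$$
The implied constant does not depend on $C_1$.

For $\iota\ne\iota'$, the derivative of $g_\iota-g_{\iota'}$ has modulus at least $1/H$ on $[R,2R]$. Indeed, it equals $e_\iota-e_{\iota'}$ if the supports agree, and otherwise its modulus is at least $H^3-O(NH)$. For any fixed $C_2$, the set on which some pair satisfies $|g_\iota-g_{\iota'}|\le C_2N$ therefore has length at most $2C_2NH(Q+1)^{2N}$. This is less than $R$ when $C_1$ is large.

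Taking $C_2$ large, we find $\lambda_*\in[R,2R]$ at which one term of $\Psi=\sum_\iota a_\iota\varphi_\iota$ has modulus more than twice the sum of the moduli of the others. Consequently
$$|\Psi(\lambda_*)|\ge\tfrac12\min_\iota\varphi_\iota(\lambda_*;\mathbf t)\ge\exp(-H^{12}).$$

The function $\Psi$ is entire. Since $|\bar\Phi(z)|\le e^{|z|^2}$, we have $|\Psi|\le\exp(H^{12})$ on the disc of radius $20R$. Let $D=\lceil2H^{12}\rceil$, and let $P$ be the polynomial of degree less than $D$ that interpolates $\Psi$ at the points $1+l/D$. Hermite's contour formula gives
$$|\Psi(\lambda_*)-P(\lambda_*)|\le2\cdot9^{-D}\exp(H^{12})\le\tfrac12\exp(-H^{12}).$$
Each Lagrange basis polynomial has modulus at most $(2RD)^D$ at $\lambda_*$. Hence
$$\max_l|\Psi(1+l/D)|\ge\frac{\exp(-H^{12})}{2D(2RD)^D}.\qquad\square$$

## Appendix B: Proof of Theorem 2

For bounded $n$, the theorem follows from $|\hat y_{mm}|\le T$ by enlarging $C$. Suppose that $n$ is large. Each of the following events has probability at least $1-\alpha/5$:

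- $|t_0|\le T$;
- $|\xi_0|\le C\sigma$;
- the conclusion of Proposition 1;
- $\max_S|\hat m_S-m_S(t_0,\dots,t_n;G)|\le C\sqrt{n/d}$, by Hoeffding's inequality and a union bound;
- $\sum_{i\ge1}|\xi_i|/|t_i|\le Cn^2\sigma$, since $\min_i|t_i|\ge c/n$ and $\sum_i|\xi_i|\le Cn\sigma$ with the required probability.

Work on their intersection. For all $\lambda$, we have $|f(\lambda y)-f(\lambda t)|\le4|y-t|/|t|$. This is trivial if $|y-t|\ge|t|/2$, and otherwise follows from $|zf'(z)|\le1$. Replacing $t_1,\dots,t_n$ by $y_1,\dots,y_n$ thus changes every $m_S$ by at most $Cn^2\sigma$, uniformly in the mixing measure. Comparing the minimizer of (3) with $(t_0,G)$ yields
$$\max_S|m_S(\hat y_{mm},t_1,\dots,t_n;\hat G)-m_S(t_0,\dots,t_n;G)|\le\varepsilon:=Cn^2(\sigma+d^{-1/2}).\tag{5}$$

Put $H_G(t)=\int W(\lambda)f(\lambda t)\,dG(\lambda)$. Expanding $W$ and using (5) gives $|H_{\hat G}(\hat y_{mm})-H_G(t_0)|\le2^k\varepsilon$. By Proposition 1(b),
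$$|H_G(\hat y_{mm})-H_G(t_0)|\le C^n\big(\varepsilon+2^{-2^k}\big).$$

The product $W$ has an odd number of factors, each with the sign of $\lambda$, so $\lambda W(\lambda)\ge0$. If $1/B\le|\lambda|\le B$, each factor has modulus at least $c/n$, by (4) and Proposition 1(a). Hence (2) implies
$$H_G'(t)=\int\lambda W(\lambda)f'(\lambda t)\,dG(\lambda)\ge n^{-Cn},\qquad|t|\le T.$$
It follows that $|\hat y_{mm}-t_0|\le n^{Cn}(\varepsilon+2^{-2^k})$. Since $k\ge cn$ and $|y_0-t_0|\le C\sigma$, the theorem follows. $\square$

## Appendix C: Proof of Proposition 1

We first introduce some notation. Let $p$ and $k$ be even, and let $\Pi$ be a Poisson process of intensity $M$ on $[-6pk,6pk]$. A *weight* is a $C^1$ function $v$ on this interval with $1/2\le v\le1$ and $|v'|\le1/k$. For $b<a$, define the signed measure
$$\nu_{a,b}=v(a)\delta_a-v(b)\delta_b-v'(s)1_{[b,a]}(s)\,ds,\qquad\text{so that}\quad\int K\,d\nu_{a,b}=\int_b^aK'v.$$

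A *box* is a product $\prod_{i\le k}[b_i,a_i]$ whose $2k$ endpoints are distinct points of $\Pi$. Its *span* is $[\sum b_i,\sum a_i]$, and its *value* on a function $K$ is $\int K\,d(\nu_{a_1,b_1}*\dots*\nu_{a_k,b_k})$. For smooth $K$, the value equals
$$\int_{\text{box}}K^{(k)}(s_1+\dots+s_k)\prod_iv(s_i)\,ds_i.\tag{6}$$
Let $\zeta_I(K)$ be the largest absolute value over boxes with span in $I$.

Take $p,M$ from Lemma C1 below. The density of $t_i^2$ is at least some $c_1>0$ on $[1,3]$. Let $k$ be the largest even integer with $24pMk\le c_1n$, and put $\ell=1/(6pk)$.

Each $t_i^2$ is a mixture with a uniform component on $[1,3]$ of mass $2c_1$. Outside an event of probability $Ce^{-cn}$, at least $c_1n$ observations come from that component, and $\Pi$ has at most $c_1n$ points. We may therefore couple the two so that, outside this event,
$$\{2+\ell a:a\in\Pi\}\subseteq\{t_1^2,\dots,t_n^2\}.$$

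Use the weight $v(s)=(2+\ell s)^{-1/2}$, and define
$$L(s)=\frac{\ell^k}{(2\pi)^{k/2}}\int\lambda^ke^{-\lambda^2(2k+\ell s)/2}\,d(G-G')(\lambda).$$
By (4), every box satisfies
$$\int_{\text{box}}L\Big(\sum_is_i\Big)\prod_iv(s_i)\,ds_i=\int\prod_i\Big\{f\big(\lambda\sqrt{2+\ell a_i}\big)-f\big(\lambda\sqrt{2+\ell b_i}\big)\Big\}\,d(G-G').\tag{7}$$
Since $f$ is odd, the right side has modulus at most $2^k\varepsilon$.

On the complex disc $|s|\le k/\ell$, the function $L$ is analytic and bounded by $2\ell^k$. Its Taylor polynomial $L_0$ of degree $2^k$ therefore satisfies
$$|L-L_0|\le2\ell^k2^{-2^k}\quad\text{on }I=[-k^{3/2},k^{3/2}].\tag{8}$$
Let $K$ be a $k$-fold antiderivative of $L_0$. Boxes have volume at most $(2/\ell)^k$, so (6)–(8) give $\zeta_I(K)\le2^{k+1}(\varepsilon+2^{-2^k})$.

By Lemma C1(a) and Markov's inequality (Lemma D1), the antiderivative can be chosen so that, for any fixed $C_3$ and large $k$,
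$$\sup_{|s|\le C_3k}|K'(s)|\le C^k\big(\varepsilon+2^{-2^k}\big).\tag{9}$$
Here $C$ depends on $C_3$.

Take the box of Lemma C1(b). Its first $k-1$ sides define $W$ and give part (a) of the proposition. For $|t|\le T$, replace its last side by $[-2/\ell,(t^2-2)/\ell]$, keeping the same formula for $v$. Identity (7) still holds, and its right side becomes $\pm\int W(\lambda)f(\lambda t)\,d(G-G')$.

On the left side, all arguments of $L$ are $O(k)$, and the last side satisfies $\int v=2|t|/\ell$. By (8), replacing $L$ by $L_0$ costs at most $C^k2^{-2^k}$. After this replacement, the integral over the first $k-1$ sides is
$$\int K'(s_k+\cdot)\,d(\nu_{a_1,b_1}*\dots*\nu_{a_{k-1},b_{k-1}}).$$
Each of these $k-1$ measures has total variation at most $3$, so (9) proves part (b). $\square$

The remainder of this appendix proves the two lemmas on boxes. In them, $C$ is an absolute constant that does not depend on $p$. The meaning of "large $k$" may depend on $p$. We write $\nabla_uK(s)=K(s)-K(s-u)$.

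**Lemma C1.** *There are absolute constants $p,M,C_*$ such that, for all large even $k$, the following hold with probability at least $1-2e^{-k}$.*

(a) *Let $I=[-k^{3/2},k^{3/2}]$. For every weight and every real polynomial $K$ of degree at most $2^{k+1}$, there is a polynomial $K_0$ of degree less than $k$ with*
$$|K(s)-K_0(s)|\le C_*^k\,e^{s^2/k}\,\zeta_I(K),\qquad s\in I.$$

(b) *Some box has side lengths in $[1,3p]$ and $|\sum a_i|\le1$.*

*Proof.* Work on the event that Lemma C2 holds for both $\Pi$ and $-\Pi$, and use its notation $J$ and $\delta$. Part (b) follows from Lemma C2(b).

For (a), write $\zeta=\zeta_I(K)$. Subtracting a polynomial of degree less than $k$ changes neither $\zeta$ nor any $k$th difference. By Lemma D2, we may assume that $|K|$ is bounded on $[-k/2,k/2]$ by six times its largest absolute $k$th difference with nodes in that interval. Put
$$\psi(s)=\frac{s^2}{p^2k},\qquad\mathcal N=\max_I|K|e^{-\psi}.$$
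By reflection, we may suppose that the maximum is attained at some $s_*\ge0$.

*Case 1: $s_*>k^{3/2}-2pk$.* On $[s_*-4pk,s_*]$ we have $\psi'\ge\Lambda:=\sqrt k/p^2$, and hence
$$|K(s)|\le|K(s_*)|e^{-\Lambda(s_*-s)}.$$
Lemma C2(b) supplies a box with sides in $[1,3p]$ and $s'=\sum a_i\in[s_*-4\delta,s_*]$. Write $\nu_{a_i,b_i}/v(a_i)=\delta_{a_i}+r_i$. Then
$$\int e^{-\Lambda(a_i-s)}\,|r_i|(ds)\le2e^{-\Lambda}+\frac2{k\Lambda}=o(1/k).$$
Expanding the convolution shows that the value of the box, divided by $\prod v(a_i)$, is $K(s')+o(1)|K(s_*)|$.

Markov's inequality on $[s_*-1,s_*]$ gives $|K(s')-K(s_*)|\le32\cdot4^k\delta|K(s_*)|$. For large $p$, this is also $o(1)|K(s_*)|$. Thus $\mathcal N\le|K(s_*)|\le2^{k+1}\zeta$.

*Case 2: $s_*\le k^{3/2}-2pk$.* For $0\le s\le k^{3/2}-2pk$, apply Lemma C2(a) with $x=\psi'(s)$. For $|t|\le2pk$,
$$|e^{-xt}K(s+t)|\le\mathcal Ne^{\psi(s)+4k}.$$
Markov's inequality on unit intervals then gives $\Gamma\le C^k\mathcal Ne^{\psi(s)}$. Also $pkx=2s/p\le\psi(s)+k$. Hence, for $0\le u\le1$,
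$$|\nabla_u^kK(s)|\le\Xi\,e^{\psi(s)},\qquad\Xi=C^k\big(J\zeta+J^{-1/2}\mathcal N\big).\tag{10}$$
The mirror statement holds for forward differences at $s\le0$. Together they cover all differences with nodes in $[-k/2,k/2]$, so $|K|\le6e^k\Xi$ on that interval.

If $s_*>k/2$, put $K_+=K1_{(k/2,\infty)}$. Then $\nabla_1^kK_+(s)$ vanishes for $s\le k/2$. By (10) and the preceding bound, its modulus is at most $C^k\Xi e^{\psi(s)}$ for $k/2<s\le s_*$. Inverting the difference operator gives the finite sum
$$K(s_*)=\sum_{j\ge0}\binom{j+k-1}{j}\nabla_1^kK_+(s_*-j).$$
For $0\le j\le s_*$, we have $\psi(s_*)-\psi(s_*-j)\ge j^2/(p^2k)\ge j/p-k/4$. Moreover,
$$\sum_{j\ge0}\binom{j+k-1}{j}e^{-j/p}=(1-e^{-1/p})^{-k}\le(2p)^k.$$
So, whether or not $s_*>k/2$,
$$\mathcal N\le(Cp)^k\big(J\zeta+e^{-pk/200}\mathcal N\big).$$
Fix $p$ so large that $Cpe^{-p/200}\le1/2$, and absorb the last term. This proves (a). $\square$

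The next lemma is the local estimate used above. Part (b) is a statement about random subset sums of the kind proved by Lueker [13]. Step 3 of the proof is a quantitative form of Weierstrass division.

**Lemma C2.** *There is an absolute constant $C_0$ with the following property. Let $p$ be a large even integer, and put $J=e^{pk/100}$ and $\delta=C_0^kJ^{-1/2}$. There is $M=M(p)$ such that, for all large even $k$, with probability at least $1-e^{-k}$, the following hold for all $|s|\le k^2$.*

(a) *For every weight, every $0\le x\le k$ and $0\le u\le1$, and every Lipschitz function $K$ on $I_s=[s-2pk,s+2pk]$,*
$$|\nabla_u^kK(s)|\le C_0^kJe^{pkx}\zeta_{I_s}(K)+\delta\Gamma.$$
*Here $\Gamma=\|K_x\|_\infty+\|K_x'\|_\infty$, where $K_x(t)=e^{-xt}K(s+t)$ for $|t|\le2pk$.*

(b) *Some box has side lengths in $[1,3p]$ and $|\sum a_i-s|\le2\delta$.*

*Proof.* Let $\beta$ be the density of a sum of $p$ independent uniform variables on $[-1,1]$, and put
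$$g(z)=\int e^{zt}\beta(t)\,dt=\Big(\frac{\sinh z}z\Big)^p.$$
The derivatives of $\beta$ of order at most $p-1$ have $L^1$ and $L^\infty$ norms at most $1$.

Let $q=p/2-1$. For $w_0=x+\mathrm i\omega_0$ and $0\le j\le q$, define
$$\beta_j=\frac{(w_0-\partial_t)(-\partial_t)^j\beta}{1+|w_0|},\qquad T_j(z)=\int e^{zt}\beta_j(t)\,dt=\frac{w_0+z}{1+|w_0|}\,z^jg(z).$$
Each $\beta_j$ is supported in $[-p,p]$, is 1-Lipschitz, and has $L^1$ and $L^\infty$ norms at most $1$. For real $y$, we have $|T_j(\mathrm iy)|\le\max(1,|y|)\,|y|^j\,|\sin y/y|^p$. It follows that
$$|T_q(\mathrm iy)|\le2^{-q}\quad(|y|\le\tfrac12),\qquad|T_j(\mathrm iy)|,\ |g(\mathrm iy)|\le e^{-p/25}\quad(|y|\ge\tfrac12).\tag{11}$$

*Step 1: most windows are good.* Consider the $2k$ disjoint open windows of length $4p$ centered at $s/k\pm4pi$, for $1\le i\le k$. Describe the points of $\Pi$ in a window by their offsets $t$ from its center.

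Let $\varepsilon_0>0$ be small, depending only on $p$. Call a window *good* for $(s,x,\omega_0,\omega)$ if the following hold, with sums running over its offsets.

- (G1) For every interval $E\subseteq[-p-3,p+3]$, $\big|M^{-1}\#\{t\in E\}-|E|\big|\le\varepsilon_0$.
- (G2) For all $j$, $\big|M^{-1}\sum\beta_j(t)e^{-w_0(t+p)}\big|\le\varepsilon_0$.
- (G3) For all $j$, $\big|M^{-1}\sum\beta_j(t)e^{\mathrm i(\omega-\omega_0)t}-T_j(\mathrm i(\omega-\omega_0))\big|\le\varepsilon_0$.

We claim that, with probability at least $1-e^{-k}$, at most $k/2$ windows fail to be good, simultaneously for all
$$|s|\le k^2,\qquad0\le x\le k,\qquad|\omega_0|\le J,\qquad|\omega|\le J^4.$$

Call a window *very good* if (G1) holds for all intervals in $(-2p,2p)$, and (G2) and (G3) hold with $\varepsilon_0/2$. The expressions inside the absolute values in (G2) and (G3) have mean zero and variance at most $2p/M$. For (G2), this uses $T_j(-w_0)=0$ and $x\ge0$. By Chebyshev's inequality and the uniform law of large numbers for intervals, a window fails to be very good with probability at most $\rho(M)$. Here $\rho(M)\to0$ as $M\to\infty$, uniformly in $k$ and the parameters.

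A very good window has $O(pM)$ points, so those expressions are locally $O_p(J^4)$-Lipschitz in the parameters. It therefore suffices to count very good windows on a net of $e^{O_p(k)}$ parameter values, with constants independent of $M$. The windows are independent, so the claim fails with probability at most $e^{O_p(k)}4^k\rho(M)^{k/2}$. This is at most $e^{-k}$ for large $M$.

Now fix $s,x$ and $|\omega_0|\le J$. Applying the claim with $\omega=\omega_0$, choose $k/2$ symmetric pairs of windows that satisfy (G1) and (G2). Their $k$ centers sum to $s$. For each $|\omega|\le J^4$, at least half of the chosen windows also satisfy (G3).

*Step 2: one window.* In a chosen window, (G1) provides an offset $b\in[-p-1,-p]$. Working in offset coordinates, put
$$\mu_j=\frac1M\sum_{|t|<p}\frac{\beta_j(t)e^{-w_0t}}{v(t)}\,\nu_{t,b},\qquad U_j(z)=\int e^{(w_0+z)t}\,\mu_j(dt).$$
The measure $\nu_{t,b}/v(t)-\delta_t+\delta_b$ is supported in $[b,t]$ and has total variation $O_p(1/k)$. Since $x\ge0$, uniformly for $|\operatorname{Re}z|\le2$,
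$$U_j(z)=\frac1M\sum\beta_j(t)e^{zt}-e^{zb}e^{w_0(b+p)}\frac1M\sum\beta_j(t)e^{-w_0(t+p)}+O_p(1/k).$$
The second term is $O_p(\varepsilon_0)$ by (G2). By (G1) and integration by parts, $M^{-1}\sum|\beta_j(t)|\le2$, and
$$U_j(z)=T_j(z)+O_p(\varepsilon_0+1/k)\tag{12}$$
for $|z|\le2$. If (G3) holds, then (12) also holds at $z=\mathrm i(\omega-\omega_0)$. In every chosen window, $|U_j|\le3$ on the whole imaginary axis.

Each $\mu_j$ has total mass zero, so $U_j(-w_0)=0$. Since $g$ has no zeros in $|z|<\pi$, the ratio $U_j/T_0$ is analytic there. On one of the circles $|z|=3/2$ and $|z|=2$, we have $|w_0+z|\ge(1+|w_0|)/13$. On that circle, (12) gives $U_j/T_0-z^j=O_p(\varepsilon_0+1/k)$.

Let $\|\cdot\|$ denote the sum of the moduli of the Taylor coefficients at zero. This is a Banach algebra norm, and it dominates the supremum on the unit disc. By Cauchy's estimates, small $\varepsilon_0$ and large $k$ ensure that
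$$\|T_0/U_0\|\le2,\qquad\|U_j/U_0-z^j\|\le\tfrac12\quad(0\le j\le q).\tag{13}$$

*Step 3: combining the windows.* By (13), the map
$$(c_0,\dots,c_{q-1},\phi_1)\longmapsto\sum_{j<q}c_j\frac{U_j}{U_0}+\frac{U_q}{U_0}\phi_1$$
is within $1/2$, in operator norm, of the bijective isometry obtained by replacing $U_j/U_0$ with $z^j$. Every $\phi$ of finite norm thus has a representation of this form with $\sum|c_j|+\|\phi_1\|\le2\|\phi\|$.

Write $U_{ij}$ for the function $U_j$ of the $i$th chosen window. Apply the representation successively to the remainders, once for each window, and multiply by $\prod_iU_{i0}$. On the unit disc, this gives
$$\phi\prod_iU_{i0}=A+\phi_k\prod_iU_{iq},\qquad A=\sum_{i=1}^k\sum_{j<q}c_{ij}\Big(\prod_{l<i}U_{lq}\Big)U_{ij}\Big(\prod_{l>i}U_{l0}\Big),\tag{14}$$
with $\sum|c_{ij}|+\|\phi_k\|\le2^k\|\phi\|$.

Writing $w=w_0+z$, choose
$$\phi=\Big\{(1+|w_0|)\frac{1-e^{-uw}}w\Big\}^k\prod_i\frac{T_0}{U_{i0}}.$$
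On $|z|\le2$ we have $\operatorname{Re}w\ge-2$ and $1+|w_0|\le3+|w|$, so the expression in braces is bounded there by an absolute constant. Hence $\|\phi\|\le C^k$. The left side of (14) is the entire function
$$P_{\omega_0}(z)=(1-e^{-uw})^kg(z)^k.$$

We claim that, at $z=\mathrm i(\omega-\omega_0)$,
$$|P_{\omega_0}-A|\le C^kJ^{-2}\quad(|\omega|\le J^4),\qquad|P_{\omega_0}-A|\le C^k\quad(\omega\in\mathbb R).\tag{15}$$
The second bound follows from $|U_{ij}|\le3$. For the first, take $\varepsilon_0$ small and $k$ large, and use (11) and (12).

- If $|z|\le1/2$, the remainder in (14) is at most $(C2^{-q})^k\le C^kJ^{-2}$.
- If $|z|\ge1/2$, then $|P_{\omega_0}|\le2^ke^{-pk/25}$. In each product in $A$, at least $k/2$ factors are at most $2e^{-p/25}$ and the others are at most $3$. Thus $|A|\le C^ke^{-pk/50}=C^kJ^{-2}$.

By construction, $A(z)=\int e^{wt}\mu(dt)$, where $\mu$ is a combination of convolutions of the measures $\mu_j$, one from each chosen window. It is supported in $|t|\le(p+1)k$. Because the centers sum to $s$, expanding these convolutions into boxes gives
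$$\Big|\int K(s+t)\,\mu(dt)\Big|\le C^ke^{pkx}\zeta_{I_s}(K).\tag{16}$$

*Step 4: summing over frequencies.* Multiply $K_x$ by the trapezoid that equals $1$ on $|t|\le(p+1)k$ and vanishes for $|t|\ge2pk$. Write the product as $\int e^{\mathrm i\omega t}\hat K(\omega)\,d\omega$. For large $k$, Plancherel's identity and the Cauchy–Schwarz inequality give
$$\int|\hat K|\le2^k\Gamma,\qquad\int_{|\omega|>Y}|\hat K|\le2^kY^{-1/2}\Gamma\quad(Y>0).\tag{17}$$
The integral in (16) equals $\int A(\mathrm i(\omega-\omega_0))\hat K(\omega)\,d\omega$. Define
$$F(\omega_0)=\int\big(1-e^{-u(x+\mathrm i\omega)}\big)^k\,g(\mathrm i(\omega-\omega_0))^k\,\hat K(\omega)\,d\omega.$$
By (15)–(17),
$$|F(\omega_0)|\le C^k\big\{e^{pkx}\zeta_{I_s}(K)+J^{-2}\Gamma\big\},\qquad|\omega_0|\le J.$$

For the remaining $\omega_0$, split the integral over $\omega$ at $|\omega|=J/2$. Using $|g(\mathrm iy)|^k\le\min(1,y^{-2})$ and (17), we obtain
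$$\int_{|\omega_0|>J}|F(\omega_0)|\,d\omega_0\le C^kJ^{-1/2}\Gamma.$$
Finally, Fubini's theorem gives
$$\int_{\mathbb R}F(\omega_0)\,d\omega_0=\nabla_u^kK(s)\int_{\mathbb R}\Big(\frac{\sin y}y\Big)^{pk}dy.$$
The last integral is at least $2^{-k}$ for large $k$. This proves (a).

*Step 5: proof of (b).* Let $Z$ be the set of sums $\sum a_i$ over boxes with sides in $[1,3p]$, and put $r=\min\{1,\operatorname{dist}(s,Z)\}$. Run the preceding argument with
$$v\equiv1,\qquad x=0,\qquad u=1,\qquad K=(r-|\cdot-s|)_+.$$

The measure $\mu$, translated by $s$, is now supported on sums of $k$ points, one from each chosen window, with offsets in $[-p-1,p]$. By (G1), each chosen window also contains a point with offset in $[-p-3,-p-2]$. Using these as lower endpoints shows that every such sum belongs to $Z$.

The integral in (16) is therefore zero, and Step 4 gives $r=\nabla_1^kK(s)\le\delta\Gamma\le2\delta$. For large $p$ we have $2\delta<1$, so $\operatorname{dist}(s,Z)\le2\delta$. $\square$

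## Appendix D: Additional lemmas

The following two classical results are used without proof.

**Lemma D1** (A. A. Markov). *If $K$ is a real polynomial of degree at most $D$ and $E$ is an interval of length one, then $\sup_E|K'|\le2D^2\sup_E|K|$.*

**Lemma D2** (Whitney's theorem, with the constant of Sendov [14]). *Let $K$ be continuous on a compact interval $E$, and let $k\ge1$. There is a polynomial $K_0$ of degree less than $k$ such that*
$$\sup_E|K-K_0|\le6\sup\big\{|\nabla_u^kK(s)|:\ u\ge0,\ [s-ku,s]\subseteq E\big\}.$$
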